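\documentclass{amsart}
\usepackage{amssymb,tikz}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\id}{\mathrm{id}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\su}{\operatorname{succ}}
\newcommand{\pr}{\operatorname{pred}}

\begin{document}

\title{Win-Lose Games with Small Triconnected Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Win-lose bimatrix game, triconnected component, Nash equilibrium, UEOPL, PPAD}

\begin{abstract}
Finding a Nash equilibrium of a win-lose bimatrix game is PPAD-complete in general. It takes polynomial time when every triconnected component of the game graph is planar, $K_5$ or $V_8$ (Datta and Krishnamurthy, 2010 \cite{DK10}).

We determine how large a further component must be to make the problem hard. It remains solvable in polynomial time when every component is planar, has at most $7$ vertices, or has at most $12$ edges. But there is a graph $H$ with $8$ vertices, $13$ edges and treewidth $3$ such that finding an exact equilibrium is UEOPL-hard when every component is a cycle or $H$. So neither $7$ nor $12$ can be raised, unless all of UEOPL is solvable in polynomial time. When every component is a cycle or has at most $21$ vertices, finding an exact equilibrium is PPAD-complete.
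\end{abstract}

\maketitle

\section{Introduction}

Every finite game has an equilibrium (Nash, 1951 \cite{Na51}), but computing one appears to be difficult. Daskalakis, Goldberg and Papadimitriou \cite{DGP09} proved hardness for the class PPAD \cite{Pap94}, and Chen, Deng and Teng \cite{CDT09} showed that two players suffice. By a reduction of Abbott, Kane and Valiant \cite{AKV05}, so do payoffs in $\{0,1\}$. Recently Batziou, Fearnley, Ghosh and Savani \cite{BFGS26} proved that such \emph{win-lose} games remain hard with at most three ones in each row and column.

The known tractable classes are described by the bipartite digraph that records which strategy wins against which. Codenotti, Leoncini and Resta \cite{CLR06} solved very sparse games. Addario-Berry, Olver and Vetta \cite{AOV07} solved planar games by finding an undominated induced cycle, which supports an equilibrium. Datta and Krishnamurthy joined such cycles across separating pairs and obtained the following. Here $V_8$ is the M\"obius ladder with $8$ vertices and $12$ edges.

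\begin{theorem}[Datta and Krishnamurthy, 2010 \cite{DK10}, Theorem 4.6]\label{thm:DK}
If each triconnected component of a win-lose game is planar, $K_5$ or $V_8$, then an equilibrium can be found in nondeterministic logarithmic space, and so in polynomial time.
\end{theorem}

A game of constant size is trivial, and the components are joined in a tree along pairs of vertices. One might therefore expect that any finite list of graphs could replace $K_5$ and $V_8$. We show that hardness sets in just one edge beyond the size of $V_8$, and no earlier.

\begin{theorem}\label{thm:main}
Finding an exact Nash equilibrium of a win-lose bimatrix game is
\begin{enumerate}
\item solvable in polynomial time if each triconnected component is planar, has at most $7$ vertices, or has at most $12$ edges;
\item UEOPL-hard if each triconnected component is a cycle or the graph $H$ of Figure~\ref{fig:H}, which has $8$ vertices and $13$ edges;
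\item PPAD-complete if each triconnected component is a cycle or has at most $21$ vertices.
\end{enumerate}
\end{theorem}

The class UEOPL of Fearnley, Gordon, Mehta and Savani \cite{FGMS20} contains the P-matrix linear complementarity problem, simple stochastic games and parity games. Unless all its problems are solvable in polynomial time, both constants in (1) are best possible. The games in (2) have treewidth $3$, so they are also $K_5$-minor-free. Class (1) strictly contains the class of Theorem~\ref{thm:DK}, but we prove only a time bound for it.

The reductions in \cite{AKV05,BFGS26} give no bound on the size of the triconnected components. The closest lower bound of a similar shape is that of Deligkas, Fearnley and Savani \cite{DFS20} for polymatrix games on trees, where each edge carries several real numbers. In our games a separating pair carries only one number in each direction.

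Several ingredients come from earlier work. Part (2) starts from the problem of intersecting two curves, which Hollender, Maystre and Risse \cite{HMR26} proved UEOPL-hard (see also \cite{ADD16}). Forcing linear relations between probabilities by $0/1$ payoffs goes back to \cite{AKV05}. Extracting bits piecewise linearly, and packing the state of a circuit into one number, follow \cite{Meh14,DFS20}. The shifted roundings in part (3) are in the spirit of the averaging in \cite{DGP09} and of Kolmogorov's superpositions \cite{Kol57}.

Section~\ref{sec:outline} outlines the proofs and Section~\ref{sec:prelim} gives the background. Section~\ref{sec:upper} proves (1), Section~\ref{sec:lower} proves (2) and (3), and Section~\ref{sec:future} lists open problems.

\section{Outline of Proof}\label{sec:outline}

\subsection{Components with at most seven vertices or twelve edges}
We delete vertices as long as every equilibrium of the smaller game remains an equilibrium. When this stops, each component is a directed cycle, one particular orientation of $K_{3,3}$, or that orientation with one extra vertex. The last two have no undominated induced cycle, so we have to join non-uniform equilibria. We replace each leaf of the decomposition by a monotone piecewise linear function. Monotonicity keeps the number of pieces linear.

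\subsection{Components with eight or more vertices}
A hard game must have no equilibrium confined to one side of a separating pair. We therefore arrange gadgets in a ring, so that positive weight in one forces positive weight in the next. Each gadget computes a function of one variable. The component $H$ turns a gadget for $f$ into a gadget for $\xi\mapsto\xi+f(\xi)$. This destroys monotonicity and lets us simulate Boolean circuits. Two further copies of $H$ express that two curves meet. Two components with at most $21$ vertices express a general two-dimensional fixed point problem.

\section{Background and Preliminaries}\label{sec:prelim}

\subsection{Win-lose bimatrix games}
The graph $G$ of a game has a vertex for each pure strategy, coloured \emph{row} or \emph{column}. It has an arc $v\to w$ when $v$ earns $1$ against $w$. We write $N^+(v)$ for the set of out-neighbours of $v$. A \emph{source} is a vertex with no incoming arc.

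\begin{definition}
Given weights $x\ge0$ on the vertices, let $p(v)=\sum_{w\in N^+(v)}x_w$. A vertex $v$ is \emph{satisfied} if $p(v)\le1$, with equality when $x_v>0$. A \emph{solution} is a nonzero $x$ that satisfies every vertex.
\end{definition}

A solution has positive weight on both colours, and normalising it on each colour gives a Nash equilibrium. Conversely, if $G$ has no source, both players earn a positive payoff in every equilibrium. Dividing each player's strategy by the opponent's payoff then gives a solution.

Games with sources need no separate theory. A game with no arc is trivial. In any other game the isolated vertices can be deleted, and a remaining source forms a pure equilibrium with any of its out-neighbours.

\subsection{Triconnected decomposition of a graph}
The following standard facts (see \cite{HT73}) concern the underlying simple undirected graph. A biconnected graph decomposes, in polynomial time, into a tree whose nodes are $3$-connected simple graphs, cycles and bonds. Adjacent nodes share a \emph{virtual} edge, and the other edges are \emph{real}. A virtual edge $e=uv$ of a node stands for a subgraph $B_e$ that meets the rest of the graph only in $u$ and $v$. The other vertices of $B_e$ are its \emph{inner} vertices. Bonds occur only at separating pairs that are adjacent or whose removal leaves at least three connected components.

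The \emph{triconnected components} of a graph are the $3$-connected nodes and cycles of its blocks. Each is a minor of the graph, and every $3$-connected minor of the graph is a minor of one of them. Hence class (1) of Theorem~\ref{thm:main} is closed under taking subgraphs.

A \emph{$2$-sum} identifies an edge of one graph with an edge of another and deletes that edge. Every $3$-connected component of a $2$-sum is one of a summand.

\begin{definition}
The graph $H$ consists of a path $m,r,v,u,y'$, a vertex $y$ joined to $r,v,u$, and two vertices $s,s'$, each joined to $m,y,y'$.
\end{definition}

\begin{figure}[ht]
\begin{tikzpicture}[scale=0.9,every node/.style={circle,draw,inner sep=0pt,minimum size=15pt}]
\node (m) at (-2,0) {$m$}; \node (r) at (-1.2,1.2) {$r$};
\node (v) at (0,1.6) {$v$}; \node (u) at (1.2,1.2) {$u$};
\node (q) at (2,0) {$y'$}; \node (y) at (0,0.3) {$y$};
\node (s) at (-0.8,-1.3) {$s$}; \node (t) at (0.8,-1.3) {$s'$};
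\draw (m)--(r)--(v)--(u)--(q);
\foreach \a in {r,v,u,s,t} \draw (y)--(\a);
\draw (m)--(s)--(q); \draw (m)--(t)--(q);
\end{tikzpicture}
\caption{The graph $H$.}\label{fig:H}
\end{figure}

The graph $H-y$ consists of three internally disjoint paths from $m$ to $y'$, so it is biconnected and has treewidth $2$. Every vertex of $H-y$ is adjacent to $y$ or has three neighbours that are. Hence $H$ is $3$-connected and has treewidth $3$.

A cycle is \emph{undominated} if no vertex outside it has two out-neighbours on it.

\begin{lemma}[\cite{AOV07}, Theorem 3.4; in this form \cite{DK10}, Lemma 4.2]\label{lem:AOV}
If a strongly connected bipartite digraph orients a subdivision of a $3$-connected planar graph, then some face is an undominated induced directed cycle.
\end{lemma}

\subsection{Two search problems}
UEOPL consists of the search problems that reduce to \textsc{UniqueEOPL} \cite{FGMS20}. The next lemma is a form of \cite[Theorem 4.1]{HMR26}. We need particular boundary conditions, so Appendix~\ref{app} recalls the definition and gives a proof.

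\begin{lemma}\label{lem:curves}
From an instance of \textsc{UniqueEOPL} one can construct in polynomial time circuits for $\gamma,\delta:\{0,\dots,M\}\to\mathbb Z^2$ such that:
\begin{enumerate}
\item consecutive points of $\gamma$, and of $\delta$, span axis-parallel segments;
\item $\gamma_1(0)<\delta_1(i)<\gamma_1(M)$ and $\delta_2(0)<\gamma_2(i)<\delta_2(M)$ for all $i$;
\item the indices of a segment of $\gamma$ and a segment of $\delta$ that meet yield, in polynomial time, an answer to the instance.
\end{enumerate}
\end{lemma}

\begin{lemma}[Chen and Deng, 2009 \cite{CD09}]\label{lem:CD}
Let a circuit colour $\{0,\dots,N\}^2$ with $1,2,3$, using $1$ at the points $(0,j)$, $2$ at the points $(i,0)$ with $i>0$, and $3$ on the rest of the boundary. Finding a unit square whose corners carry all three colours is PPAD-complete.
\end{lemma}

\section{Finding a Nash Equilibrium}\label{sec:upper}

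Throughout this section $G$ has no source and belongs to class (1).

\begin{definition}
A nonempty vertex set $W$ is \emph{safe} if $G[W]$ has no source and, for each $w\notin W$, there is a $w'\in W$ with $N^+(w)\cap W\subseteq N^+(w')$.
\end{definition}

If $W$ is safe, every solution of $G[W]$, extended by zeros, solves $G$. When $G[W]$ has no source, the condition on $w$ is automatic if $|N^+(w)\cap W|\le1$.

\begin{definition}
The \emph{six-vertex core} has vertices $h_i,\ell_i$ for $i=1,2,3$, and arcs $h_i\to\ell_i$ and $\ell_i\to h_j$ for $j\ne i$. A \emph{seven-vertex core} arises by subdividing $h_3\to\ell_3$ with a vertex $r$ and adding arcs from $r$ to one or both of $h_1,h_2$.
\end{definition}

We state two lemmas here and prove them in the subsections below.

\begin{lemma}\label{lem:structure}
In polynomial time we can find a proper safe set, unless $G$ is a digon or has the following form. It is biconnected, has no digon, and its decomposition has no bond. The virtual edges of each node can be oriented so that:
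\begin{enumerate}
\item for a virtual arc $e=(u,v)$, the subgraph $B_e$ contains no arc into $u$ and all arcs of $G$ into $v$;
\item the node is a directed cycle or a core.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:stitch}
A solution of a graph of that form can be found in polynomial time.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Restrict to a proper safe set as long as Lemma~\ref{lem:structure} finds one. This preserves the class. A digon is solved by two weights equal to $1$, and otherwise Lemma~\ref{lem:stitch} applies.
\end{proof}

\subsection{Separating pairs}
We prove Lemma~\ref{lem:structure} by listing safe sets. Each can be found in polynomial time, and we assume that none of them is proper.

A strongly connected component with no entering arc is safe. So is a block of a strongly connected digraph. So is a digon, since $G$ is bipartite. We may thus assume that $G$ is strongly connected, biconnected and without digons.

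Split the arcs of $G$ into subgraphs $A$ and $B$ that share exactly two vertices $u,v$, each having a further vertex. Suppose that $A$ has no source. If no vertex of $B$ has arcs to both $u$ and $v$, then $V(A)$ is safe. If some vertex of $B$ does, then $V(B)$ is safe. So both $A$ and $B$ have a source. As $G$ has none, we may name the shared vertices so that $u$ is the only source of $A$ and $v$ is the only source of $B$.

There is no arc between $u$ and $v$, since moving it to the other side would leave that side without a source. Suppose that $G-\{u,v\}$ has three or more connected components. Each sends an arc into $\{u,v\}$, so two send arcs to the same vertex. Putting these two on different sides contradicts the previous paragraph. Hence there are no bonds.

Orient each virtual edge $e$ away from the source of $B_e$. This gives condition (1). In particular, the head of a virtual arc has in-degree one in its node. A directed path can pass through the inner vertices of $B_e$ only from the tail of $e$ to its head. So every node is strongly connected, and cycle nodes are directed cycles.

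\subsection{The $3$-connected components}
Let $T$ be a $3$-connected node. Call a vertex a \emph{hub} if it has in-degree at least two in $T$. Every other vertex has in-degree one and out-degree at least two. We claim that $T$ has three properties.

\begin{enumerate}
\item[(P1)] Every arc into a hub joins vertices of different colours.
\item[(P2)] If all out-neighbours of $w$ are hubs, then $N_T^+(w)\not\subseteq N_T^+(w')$ for every $w'\ne w$. In particular, $w$ has at least two out-neighbours.
\item[(P3)] Every directed cycle contains two hubs with a common in-neighbour. By (P1) these hubs have the same colour.
\end{enumerate}

(P1) holds because arcs into hubs are real.

If (P2) fails, delete $w$. If a virtual arc $e$ enters $w$, also delete the inner vertices of $B_e$. No virtual arc leaves $w$, so the only arcs from deleted vertices to remaining ones go from $w$ to out-neighbours of $w'$ in $G$. The remaining set is safe.

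If (P3) fails for some cycle, shortcut it along chords to an induced cycle $Z$, for which it still fails. No vertex of $T-Z$ has two out-neighbours on $Z$, because both would be hubs. Let $W$ consist of the vertices of $Z$ and of the subgraphs $B_e$ for virtual arcs $e$ of $Z$. Then $G[W]$ has no source. An inner vertex of any other $B_e$ has no out-neighbour in $W$ except possibly the head of $e$. So $W$ is safe. It is proper because $T$ is not a cycle.

We now show that $T$ is a core.

\smallskip
\emph{$T$ is not planar.} Otherwise subdivide each virtual arc once or twice to make the colouring proper. Lemma~\ref{lem:AOV} then gives a face that violates (P3).

\smallskip
\emph{$T$ has at most seven vertices.} Otherwise it has at most $12$ edges, so it is cubic with $8$ vertices, four of them hubs. By (P2), the single arc leaving each hub ends at a non-hub. These are all the arcs into non-hubs, so every edge joins a hub to a non-hub. Thus $T$ is $K_{4,4}$ minus a perfect matching. This is the cube, which is planar.

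\smallskip
\emph{Some colour has at least three hubs.} Suppose not. By (P3) there are hubs $y_1,y_2$ with a common in-neighbour $w$. A shortest path from $\{y_1,y_2\}$ to $w$ closes to a cycle through only one of them. So the other colour has hubs $z_1,z_2$ with a common in-neighbour $w'$. Walk backwards from $w$ to the first hub, which may be $w$ itself. This is not $y_1$ or $y_2$, as that would give a cycle with one hub. So it is some $z_i$. Likewise, walking backwards from $w'$ leads to some $y_j$. The closed walk $z_i\rightsquigarrow w\to y_j\rightsquigarrow w'\to z_i$ has one hub of each colour, contrary to (P3).

\smallskip
Let $X$ be a colour class of $T$ with at least three hubs, and let $Y$ be the other class. By (P1), $2\le|Y|\le4$.

Suppose that $|Y|=2$. Then both vertices of $Y$ point to every hub of $X$. A shortest path from the hubs of $X$ to $Y$ closes to a cycle that violates (P3).

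Suppose that $|X|=4$ and $|Y|=3$. A hub of $X$ has at most one out-neighbour in $Y$. By (P1) and (P2) it points to a non-hub, and different hubs point to different non-hubs. Four hubs in $X$ would need four non-hubs, so $X$ has exactly one non-hub $d$. By (P1), $d$ has two out-neighbours in $Y$. Neither can be a non-hub pointed to by a hub. This leaves only two candidates for three hubs, a contradiction.

So $X$ consists of three hubs, with no arcs among them. By (P1) and (P3), $T[Y]$ is a forest of out-trees, and arcs from $X$ enter it only at roots. Each root has an in-neighbour $h\in X$, and by (P3) no vertex of its tree points to $h$. By (P2), each leaf of this tree has out-neighbourhood $X\setminus\{h\}$, and no two leaves of the forest have the same out-neighbourhood. Hence each tree is a path and determines its $h$, and different trees have different $h$. Every vertex of $X$ has an out-neighbour, so there are exactly three paths. As $|Y|\le4$, at most one path has two vertices. Its first vertex has degree at least three, so it points into $X\setminus\{h\}$. Thus $T$ is a core, which proves Lemma~\ref{lem:structure}. \qed

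\subsection{Stitching solutions together}
We prove Lemma~\ref{lem:stitch} in a more general setting. Each vertex $v$ carries a continuous, monotone, piecewise linear \emph{label} $f_v:[0,1]\to[0,1]$, which is zero unless $v$ has in-degree one. Weights lie in $[0,1]$. We say that
\[
v\text{ is \emph{on} if } p(v)+f_v(x_v)=1,\qquad
v\text{ is \emph{off} if } x_v=0\text{ and }p(v)\le1 .
\]
In a solution every vertex is on or off, and some vertex is on. Initially all labels are zero, and this agrees with the earlier definition.

Take a leaf $T$ of the decomposition, with virtual arc $(v,u)$, and let $B$ be $T$ without this arc. Then $B$ has no arc into $u$ and contains all arcs into $v$. We either find a solution directly, or replace $B$ by a real arc $u\to v$ and give $v$ a new label $f'$.

We must then lift a solution $x'$ of the smaller instance. If $v$ is not on in $x'$, give the inner vertices of $B$ weight zero. Otherwise let $t=x'_v$. It suffices to weight $B-u$ so that $B$ contributes $t$ to $p(u)$, its inner vertices are on or off, and $v$ is on. As $u$ has in-degree one in $T$, there are three cases.

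\smallskip
\emph{Case 1: $B$ is a path $u,v_1,\dots,v_k=v$.} Put $x_{v_1}=t$ and $x_{v_{j+1}}=1-f_{v_j}(x_{v_j})$. Define $f'(t)=f_v(x_v)$.

\smallskip
\emph{Case 2: $T$ is a core and $(v,u)=(r,\ell_3)$.} Let $c_1=f_{\ell_1}(1)$ and $c_2=f_{\ell_2}(1)$. Define $y_1,y_2,y_3$ as functions of $t$ by
\begin{gather*}
y_1+y_2=t,\qquad y_1-y_2=\max\{-t,\min\{t,c_1-c_2\}\},\\
y_3=1-\max\{c_1+y_2,\ c_2+y_1\}.
\end{gather*}
Put $x_{h_i}=y_i$ and $x_r=1$. For $i=1,2$, put $x_{\ell_i}=1$ if the term containing $c_i$ attains the last maximum, and $x_{\ell_i}=0$ otherwise. That term does attain it when $y_i>0$. So all five inner vertices are on or off, provided that $y_3\ge0$. Define
\[
f'(t)=f_r(1)+\sum_{i:\ r\to h_i}y_i .
\]
Then $f'$ is nondecreasing and $y_3$ is nonincreasing. At $t=0$ we have $f'\le1$ and $y_3\ge0$. If both inequalities hold at $t=1$, the replacement is valid.

Otherwise take the largest $t$ at which both hold. Use the above weights on $B-u$ and zero elsewhere. If $f'(t)=1$, this is a solution. If not, then $y_3=0$, and it becomes a solution when we reset $x_r$ to $0$. Note that one of $\ell_1,\ell_2$ is on.

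\smallskip
Before Case 3, observe that we can now solve a single labelled node. On a directed cycle, compose the maps $t\mapsto1-f_v(t)$ and find a fixed point piece by piece. On a seven-vertex core, Case 2 gives a solution or a reduction to a cycle of length two. On a six-vertex core, first insert $r$ with label zero and no arcs to hubs. Dropping $r$ from a solution of that instance leaves a solution of the core.

\smallskip
\emph{Case 3: $T$ is a core and $v$ is a hub.} Here $v$ has label zero and no outgoing arc in $B$. Define $f'=0$. To lift, solve the single node $T$, including the arc $v\to u$, with the label of $u$ replaced by the constant $1-t$. If $u$ is on in this solution, then $B$ contributes $t$ to $p(u)$. We use its weights on $B-u$, and $v$ stays on whatever its weight is. If $u$ is not on, then $x_u=0$ and hence $x_v=0$. In that event the solution of $T$, extended by zeros, solves the whole instance.

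\smallskip
We eliminate leaves until a solution is found or one node remains, solve that node, and lift.

It remains to bound the sizes. Suppose that $k$ original vertices have been merged into $v$, counting $v$. Composing monotone functions at most adds their numbers of pieces. So, by induction, $f_v$ has at most $k$ pieces, with slopes in $[-1,1]$ and coefficients in $2^{-k}\mathbb Z$. Let $n=|V(G)|$. A lifting step evaluates affine maps and solves a constant number of linear equations. Their coefficients have $O(n)$ bits, apart from $t$, which occurs only in constant terms. Each step therefore adds $O(n)$ bits to the common denominator of the weights. \qed

\section{Hardness of Finding a Nash Equilibrium}\label{sec:lower}

Write $\xi^+=\max\{\xi,0\}$, and let $\clip_M(\xi)=M-(M-\xi^+)^+$ be the projection onto $[0,M]$.

\begin{definition}
The \emph{primitives} are the functions $-\xi$, $2\xi$, $\xi/2$, $\xi^+$ and $\xi+\kappa$, where $\kappa$ is a dyadic rational written in binary. An \emph{expression} is built from primitives by composition and by the operation $e\mapsto\id+e$.
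\end{definition}

\begin{definition}
A \emph{system} consists of a positive integer $M$ and a cyclically ordered list of equations, one for each unknown $X$, of the form
\[
X=\clip_M\Big(e_n\big(X_n+e_{n-1}(\cdots e_2(X_2+e_1(X_1))\cdots)\big)\Big).
\]
The $e_i$ are expressions, and the $X_i$ are unknowns, possibly repeated. We say that the equation \emph{reads} $X_1,\dots,X_n$.

The \emph{skeleton} of a system is the following graph. Each equation has a path $r_1,\dots,r_n,u$ and five more vertices $w,z,m,s,s'$. Join $u$ to $w$ and $z$, and join both $s$ and $s'$ to $w,z,m$. Join $m$ to the vertex $r_1$ of the next equation. Join each $r_i$ to the vertex $z$ of the equation for $X_i$.
\end{definition}

For $g:\{0,\dots,M\}\to\mathbb Z$, let $\hat g:\mathbb R\to\mathbb R$ equal $g(i)$ on $[i-\frac14,i+\frac14]$, interpolate linearly between these intervals, and be constant on each side of $[0,M]$. We again state two lemmas and defer their proofs.

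\begin{lemma}\label{lem:system}
From a system one can construct in polynomial time a win-lose game, every Nash equilibrium of which yields a solution of the system in polynomial time. Its graph arises from the skeleton by $2$-sums with cycles and copies of $H$.
\end{lemma}

\begin{lemma}\label{lem:table}
Given a Boolean circuit for $g$ and a rational $\tau>0$, one can construct in polynomial time an expression $\tilde g$ with $|\tilde g-\hat g|\le\tau$ on $\mathbb R$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Take $\gamma,\delta$ from Lemma~\ref{lem:curves}. Let $\Lambda$ be an integer of polynomial length that bounds the absolute values and Lipschitz constants of $\hat\gamma_1,\hat\gamma_2,\hat\delta_1,\hat\delta_2$. Let $\varepsilon$ be a power of two with $\varepsilon\Lambda(\Lambda+1)\le\frac14$. Apply Lemma~\ref{lem:table} with $\tau=\frac18$, and consider the system
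\begin{align*}
X&=\clip_M\big((\id-\varepsilon\tilde\gamma_1)(X+\varepsilon\tilde\delta_1(Y))\big),\\
Y&=\clip_M\big((\id-\varepsilon\tilde\delta_2)(Y+\varepsilon\tilde\gamma_2(X))\big).
\end{align*}
The first equation reads $Y,X$ and the second reads $X,Y$. The vertices $r_2,u,w,z,m,s,s'$ of either equation, together with $r_1$ of the other, induce a copy of $H-rv$ with $y=z$. The skeleton is thus a $4$-cycle $2$-summed with $H$ on two opposite edges. So every triconnected component of the game from Lemma~\ref{lem:system} is a cycle or $H$.

The first equation says that $X=\clip_M(X+\varepsilon\Delta)$, where $\Delta$ is within $\frac12$ of $\hat\delta_1(Y)-\hat\gamma_1(X)$. If $\Delta>0$ then $X=M$, but there this difference is at most $-1$. If $\Delta<0$ then $X=0$, where it is at least $1$. So $\Delta=0$. The same argument applies to the second equation, and we get $\|\hat\gamma(X)-\hat\delta(Y)\|_\infty\le\frac12$.

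These two points lie on a segment of $\gamma$ and a segment of $\delta$, whose indices we read off from $X$ and $Y$. Both segments are products of intervals with integer endpoints. They are at distance less than $1$, so they meet.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(3)]
The problem is in PPAD \cite{Pap94}. For hardness, take a colouring as in Lemma~\ref{lem:CD}. Replace the colours $1,2,3$ by the vectors $(1,0)$, $(0,1)$, $(-1,-1)$, and interpolate bilinearly. Stretch the domain to $[0,M]^2$ with $M=64N$, and call the resulting map $U=(U_1,U_2)$.

Each $U_i$ is $\frac1{32}$-Lipschitz in each variable. It is nonnegative where the $i$th variable is $0$, and nonpositive where that variable is $M$. We have $U=(\lambda_1-\lambda_3,\lambda_2-\lambda_3)$, where $\lambda_c$ is the total interpolation weight of colour $c$. Hence $\|U\|_\infty<\frac14$ forces all three $\lambda_c$ to be positive. It suffices to find such a point.

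For $k=0,1,2$ and integers $0\le i,j,q\le M$, define
\[
\varphi_k(i)=(M+1)\Big\lfloor\frac{i+k}3\Big\rfloor,\qquad
\Phi\big((M+1)q+j\big)=\operatorname{sign}U_2(\min\{3q,M\},j).
\]
Put $\Sigma(X,Y)=\sum_{k=0}^2\hat\Phi(\hat\varphi_k(X)+Y)$. On each interval $[i,i+1]$, two of the three functions $\hat\varphi_k$ are constant. Their terms in $\Sigma$ are averages of signs of $U_2$ at points within $\ell_1$-distance $4$ of $(X,Y)$. The third term lies in $[-1,1]$. So on $[0,M]^2$,
\begin{equation}\label{eq:sign}
U_2\ge\tfrac14\ \Rightarrow\ \Sigma\ge1,\qquad U_2\le-\tfrac14\ \Rightarrow\ \Sigma\le-1 .
\end{equation}

Let $\varepsilon=\frac1{64}$, $\varphi_3=0$ and $\psi_k=\varphi_k-\varphi_{k-1}$. Define $a_0=Y+\hat\varphi_0(X)$ and, for $k=1,2,3$,
\[
b_k=(\id+\varepsilon\hat\Phi)(a_{k-1}),\qquad a_k=b_k+\hat\psi_k(X+\eta b_k).
\]
For $\eta=0$ we have $a_k=Y+\hat\varphi_k(X)+\varepsilon\sum_{j<k}\hat\Phi(a_j)$. Since $\hat\Phi$ is $4$-Lipschitz, $(a_3-Y)/\varepsilon$ is then within $12\varepsilon<\frac14$ of $\Sigma(X,Y)$.

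Now let $\eta>0$ be a power of two, and replace the interpolated functions by expressions from Lemma~\ref{lem:table}. There are constantly many steps, and all values and Lipschitz constants are at most exponential. So we can choose $\eta$ and $\tau$ of polynomial length such that $a_3$ changes by at most $\varepsilon/4$. Moreover,
\[
a_k=-\eta^{-1}\big(X-(\id+\eta\tilde\psi_k)(X+\eta b_k)\big).
\]
Thus $Y=\clip_M(a_3)$ is an equation of the permitted form. It reads $X$, then $Y$, then $X$ six more times.

This equation says that $Y=\clip_M(Y+\varepsilon\Delta)$ with $|\Delta-\Sigma(X,Y)|\le\frac12$. If $U_2(X,Y)\ge\frac14$, then $\Delta>0$ by \eqref{eq:sign}, so $Y=M$, where $U_2\le0$. The opposite sign is excluded in the same way. Hence $|U_2(X,Y)|<\frac14$.

Exchanging the coordinates gives an equation for a new unknown $X'$. It makes eight reads of $Y'$ and $X'$, and forces $|U_1(X',Y')|<\frac14$. Our system lists, in order, $X=\clip_M(X')$, the equation for $Y$, $Y'=\clip_M(Y)$, and the equation for $X'$. Every solution has $\|U(X,Y)\|_\infty<\frac14$.

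In the skeleton, take the six vertices of the first equation other than $r_1$, the fourteen vertices of the second, and $r_1$ of the third. Only two edges join these $21$ vertices to the other $21$. So every $3$-connected component of the skeleton, and hence of the game, has at most $21$ vertices.
\end{proof}

\subsection{Gadgets built from $H$}

\begin{definition}
A \emph{gadget} is a bipartite digraph with two distinct row vertices, the \emph{entry} $u$ and the \emph{exit} $v$, in which $u$ is the only source. A \emph{state} is a nonnegative weighting of the vertices other than $u$ that satisfies every vertex other than $u,v$ and has $p(u)\le1$. Its \emph{input} is $1-p(u)$ and its \emph{output} is $p(v)$, both calculated inside the gadget.

The gadget \emph{computes} $f:[0,1)\to[0,h]$ with \emph{ceiling} $h<1$ if
\begin{enumerate}
\item every nonzero state has $x_v>0$;
\item every state has output at most $h$;
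\item every state with input $a<1$ has output $f(a)$.
\end{enumerate}
\end{definition}

A state with input below $1$ is nonzero. The directed path of length two computes $0$ with ceiling $0$. We call it the \emph{zero gadget}.

Gadgets can be put in \emph{series}, by identifying the exit $q$ of the first with the entry of the second. If the first has a nonzero state, then $x_q>0$ and so $p(q)=1$. The input of the second then equals the output of the first, which is below $1$. So the result computes the composition, with the ceiling of the second gadget.

Let $C$ be a gadget with entry $u'$ and exit $s'$ that computes a constant $c$. A \emph{register} with threshold $c$, from a row vertex $u$ to a row vertex $r$, consists of $C$, a row vertex $s$, column vertices $w,z,m$, and the arcs
\[
u\to w,z;\qquad w\to u';\qquad s'\to z,m;\qquad z\to s;\qquad s\to w,m;\qquad m\to r .
\]
We do not count $u$ and $r$ among its vertices.

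\begin{lemma}\label{lem:register}
Suppose that all vertices of a register are satisfied and that $t=x_w+x_z\le1$. Then $x_z=\frac12(t-c)^+$. If some vertex of the register has positive weight, then $x_r=1$.
\end{lemma}

\begin{proof}
We have $x_w+x_m\le1$. If $x_z>0$, then $x_s=1$ and equality holds. Since also $x_z+x_m\le1$, it follows that $x_z>0$ implies $x_w>0$.

Let $t>0$. Then $x_w>0$, so $x_{u'}=1$ and $C$ has input $0$. Hence $x_{s'}>0$ and $c+x_z+x_m=1$. Therefore $x_w\le c+x_z$, with equality if $x_z>0$. This gives $x_z=\frac12(t-c)^+$ and $x_m\ge\frac12(1-c)>0$.

Let $t=0$. If $x_s>0$, then $x_m=1$. If a vertex of $C$ has positive weight, then the state of $C$ is nonzero. So $p(s')=1$, and $x_m>0$ because the output of $C$ is below $1$.

In every case positive weight in the register gives $x_m>0$, and so $x_r=1$.
\end{proof}

Let $y\in\{w,z\}$, and let $F$ compute $f$ with ceiling $h$. The gadget $K_y(c,F)$ has entry $u$ and exit $v$. It consists of a register from $u$ to $r$ with threshold $c$, the gadget $F$ from $r$ to $v$, and the arcs $r\to y$ and $v\to y$. Put
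\[
z(a)=\tfrac12(1-a-c)^+,\qquad w(a)=\min\{1-a,\ \tfrac12(1-a+c)\}.
\]

\begin{lemma}\label{lem:K}
If $h'=\sup\{b+f(b):0\le b\le y(0)\}<1$, then $K_y(c,F)$ computes $a\mapsto y(a)+f(y(a))$ with ceiling $\max\{h,h'\}$.
\end{lemma}

\begin{proof}
In a state with input $a$, Lemma~\ref{lem:register} gives $x_y=y(a)\le y(0)<1$. If $x_r>0$, then $F$ has input $x_y$. So $x_v>0$ and the output is $x_y+f(x_y)$. If $x_r=0$, the register has weight zero. Then $a=1$, and the state is a state of $F$ extended by zeros.
\end{proof}

In $K_y(c,F)$, replace $F$ by an edge $rv$, replace $C$ and the arc $w\to u'$ by an edge $ws'$, and add the edge $uv$. The result is $H$. All our gadgets are built from the zero gadget by series composition and by $K_y$. By induction, substituting one for an edge amounts to a sequence of $2$-sums with cycles and copies of $H$.

\subsection{From systems to games}
We now prove Lemma~\ref{lem:system}. All parameters below are dyadic.

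\smallskip
\emph{Constants.} The zero gadget followed by $K_z(c,0)$ computes $\frac12(1-c)$. Followed by $K_w(c,0)$, it computes $\frac12(1+c)$. In both cases the ceiling equals the constant. Recursing on $c=|2d-1|$, we compute any $d\in[0,1)$ with ceiling $d$, in size linear in its number of bits. Lemma~\ref{lem:K} then gives the gadgets
\begin{align*}
Z_{\theta,d}=K_z(1-\theta,d)&:\ a\mapsto d+\tfrac12(\theta-a)^+, &&\text{ceiling } d+\tfrac12\theta,\\
W_{c,d}=K_w(c,d)&:\ a\mapsto d+\min\{1-a,\tfrac12(1-a+c)\}, &&\text{ceiling } d+\tfrac12(1+c),
\end{align*}
for $0<\theta\le1$ and $0\le c<1$, whenever the stated ceiling is below $1$.

\smallskip
\emph{Shifts.} Say that a gadget has type $\alpha\xrightarrow{\lambda}\beta$ if it maps $\alpha+\xi$ to $\beta+\lambda\xi$ for all sufficiently small $|\xi|$. Let $\alpha,\beta\in(0,1)$ satisfy $\beta+\alpha/2<1$.

Taking $\theta$ slightly above $\alpha$ and $d=\beta-(\theta-\alpha)/2$, the gadget $Z_{\theta,d}$ has type $\alpha\xrightarrow{-1/2}\beta$ and ceiling $\beta+\alpha/2$. If also $\alpha+\beta\ge1$, take $c$ slightly above $1-\alpha$. Then $W_{c,\alpha+\beta-1}$ has type $\alpha\xrightarrow{-1}\beta$.

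\smallskip
\emph{Doubling.} Let $F$ be $W_{15/16,0}$ followed by $W_{3/16,0}$. Its function $f$ is nondecreasing, and $f(b)=\min\{b,\frac12(b+\frac3{16})\}$ for $b\ge\frac1{16}$. Lemma~\ref{lem:K} applies to $K_w(\frac3{16},F)$, because $h'=\frac{19}{32}+\frac{25}{64}=\frac{63}{64}$. This gadget has type $\frac78\xrightarrow{-2}\frac14$. Preceding it by three shifts gives
\[
\tfrac14\xrightarrow{-1}\tfrac{13}{16}\xrightarrow{-1}\tfrac3{16}\xrightarrow{-1}\tfrac78\xrightarrow{-2}\tfrac14,
\]
a gadget $D$ of type $\frac14\xrightarrow{2}\frac14$. From shifts and $D$ we get gadgets
\[
L:\ \tfrac14\xrightarrow{-1/2}\tfrac14,\qquad A:\ \tfrac38\xrightarrow{-2}\tfrac14,\qquad A':\ \tfrac58\xrightarrow{-2}\tfrac14,
\]
where $L$ has ceiling $\frac38$.

\smallskip
\emph{Expressions.} Represent a small number $\xi$ by $\frac14+\xi$. Then $D$, $L$, $Z_{1/4,1/4}$ and $Z_{1/2,1/8+\kappa}$ act as $2\xi$, $-\xi/2$, $\frac12(-\xi)^+$ and $\kappa-\xi/2$. Their compositions give all primitives with small $\kappa$.

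Suppose that $E$ acts as $e$, and let $F$ be the series $A,E,L$. Lemma~\ref{lem:K} applies to $K_z(0,F)$, because $h'\le\frac12+\frac38$. This gadget maps $\frac14+\xi$ to
\[
\big(\tfrac38-\tfrac12\xi\big)+\big(\tfrac14-\tfrac12e(\xi)\big)=\tfrac58-\tfrac12\big(\xi+e(\xi)\big).
\]
Followed by $A'$, it acts as $\id+e$.

Apart from the constants $\kappa$, only finitely many fixed gadgets are involved. So there is an absolute constant $\omega>0$ such that the gadget of an expression acts correctly whenever all its constants and intermediate values lie in $[-\omega,\omega]$.

When the unknowns of the system lie in $[0,M]$, all intermediate values are at most exponential in the size of the system. Multiplying the unknowns and all constants $\kappa$ by $\sigma>0$ multiplies every intermediate value by $\sigma$. Fix a power of two $\sigma$, of polynomial length, that brings all these numbers into $[-\omega,\omega]$. From now on $\xi$ is represented by $\frac14+\sigma\xi$.

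The series $Z_{1/4+\sigma M,0}$, $Z_{\sigma M/2,1/4}$, $D$, $D$ maps $\frac14+\sigma\xi$ to $\frac14+\sigma\clip_M(\xi)$. It does so for \emph{every} input in $[0,1)$. Call it $Q$.

\smallskip
\emph{The game.} For each equation take row vertices $r_1,\dots,r_n$ and $r_{n+1}=u$. Put a register with threshold $0$ from $u$ to the vertex $r_1$ of the next equation. Add an arc from $r_i$ to the vertex $z$ of the equation for $X_i$. From $r_i$ to $r_{i+1}$ put a gadget $F_i$, the series of
\begin{itemize}
\item $A$ if $i=1$, and $A'$ otherwise;
\item the gadget of $e_i$;
\item $L$ if $i<n$, and $Q$ otherwise.
\end{itemize}
The graph is bipartite, has no source, and arises from the skeleton as required. So an equilibrium gives a solution $x$ of this graph.

By Lemma~\ref{lem:register}, $x_z\le\frac12$ in the register of each equation. If $x_{r_i}>0$ and $i\le n$, the input of $F_i$ is one such $x_z$ plus the output of $F_{i-1}$, if there is one. This is at most $\frac12+\frac38<1$, so the state of $F_i$ is nonzero. A nonzero state of $F_i$ gives $x_{r_{i+1}}>0$. If $x_u>0$, then $x_w+x_z$ is $1$ minus the output of $F_n$, which is positive. Positive weight in the register gives positive weight to the next $r_1$. Since $x\ne0$, going round the ring shows that every $r_i$ has positive weight, and every $F_i$ has input below $1$.

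As $F_n$ ends with $Q$, its output in the equation for $X$ is $\frac14+\sigma X$ for some number $X\in[0,M]$. This defines the values of the unknowns. The register of that equation has $x_z=\frac38-\frac12\sigma X$.

Since all unknowns lie in $[0,M]$, the gadgets now act correctly, one after another. The input of $F_1$ is $\frac38-\frac12\sigma X_1$. If $F_{i-1}$ outputs $\frac14-\frac12\sigma b$, then the input of $F_i$ is $\frac58-\frac12\sigma(X_i+b)$. So $F_i$ outputs $\frac14-\frac12\sigma e_i(X_i+b)$ for $i<n$. Likewise $F_n$ outputs $\frac14$ plus $\sigma$ times the right-hand side of the equation. Hence every equation holds. \qed

\subsection{From circuits to expressions}
We prove Lemma~\ref{lem:table}. A \emph{formula} is built from primitives by composition and arbitrary sums. We first construct a formula of polynomial size that equals $\hat g$ on $[0,M]$.

Assume that the circuit uses NAND gates. Let $n$ exceed its number of inputs and gates, with $2^n>M+1$. For $0\le j<n$ put
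\[
\beta_j(\xi)=\clip_1\big(4(\xi-2^j)+\tfrac52\big),\qquad \rho_j=\id-2^j\beta_j .
\]
If $\xi$ is within $\frac38$ of an integer $i\in[0,2^{j+1})$, then $\beta_j(\xi)$ is bit $j$ of $i$, and $\rho_j$ removes that bit. So, within $\frac38$ of an integer $i\in[0,2^n)$, the formulas
\[
\mathrm{bit}_j=\beta_j\circ\rho_{j+1}\circ\dots\circ\rho_{n-1},\qquad
R=\id-\rho_0\circ\dots\circ\rho_{n-1}
\]
return bit $j$ of $i$ and $i$ itself.

Store the values of the circuit as the bits of one integer, with the inputs in the lowest positions. A gate $k$ with arguments $i,j$ is evaluated by $\id+2^k\clip_1(2-\mathrm{bit}_i-\mathrm{bit}_j)$. Compose these formulas in order and extract one bit. For each output bit $\chi$ of $g$, this gives a formula $E:\mathbb R\to[0,1]$ that agrees with $\chi$ on $\{0,\dots,M\}$.

On $[0,2^n]$, the distance to the odd integers is computed by applying $\xi\mapsto|\xi-2^j|$ for $j=n-1,\dots,0$. Call it $d(\xi)$, and put
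\[
\mu_0=\clip_1(2d-\tfrac12),\quad \mu_1=1-\mu_0,\quad R_0(\xi)=2R(\xi/2),\quad R_1(\xi)=R_0(\xi+1)-1 .
\]
Let $\xi\in[0,M]$. If $\mu_0(\xi)>0$, then $\xi$ is within $\frac34$ of an even integer, and $R_0(\xi)$ is that integer. The same holds for $\mu_1$, $R_1$ and odd integers. Hence
\[
\hat\chi=(\mu_0-1+E\circ R_0)^++(\mu_1-1+E\circ R_1)^+\quad\text{on }[0,M].
\]
With the values of $g$ written in two's complement, $\hat g$ is a linear combination of the functions $\hat\chi$ with coefficients $\pm2^j$. This gives the formula. Let $S$ be its size.

Now let $\eta$ be a small power of two, and replace every sum $f_1+f_2$ by
\[
\eta^{-1}\big((\id+\eta f_2)\circ(\id+\eta f_1)-\id\big)=f_1+f_2\circ(\id+\eta f_1).
\]
As $e-\id=-(\id+(-e))$, the left side shows that we obtain an expression of size $O(S\log(1/\eta))$.

The right side makes sense for every $\eta\in[0,1]$, and gives the original formula at $\eta=0$. Its evaluation takes $O(S)$ steps. Each adds two earlier values, applies a primitive, or multiplies by $\eta$. By induction over the steps, for $\xi\in[0,M]$ all values, and their Lipschitz constants as functions of $\eta$, are at most $(M+1)2^{O(S)}$. So some $\eta$ of polynomial length makes the error at most $\tau$ on $[0,M]$. Applying the expression $\clip_M$ first extends the bound to $\mathbb R$. \qed

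\section{Conclusion and Future Work}\label{sec:future}

The list of components in Theorem~\ref{thm:DK} can be extended to all graphs with at most $7$ vertices or at most $12$ edges, keeping polynomial time. A single graph with $8$ vertices and $13$ edges makes exact equilibria UEOPL-hard to find, and components with at most $21$ vertices make the problem PPAD-complete.

We do not know whether the problem is PPAD-complete for any bound from $8$ to $20$ on the number of vertices. We also do not know whether the space bound of \cite{DK10} extends to class (1). Finally, our reductions use exponentially small differences between probabilities, so they give no hardness for approximation with inverse polynomial error.

\appendix

\section{Proof of Lemma~\ref{lem:curves}}\label{app}

An instance of \textsc{UniqueEOPL} consists of circuits $S,P:\{0,1\}^n\to\{0,1\}^n$ and $V:\{0,1\}^n\to\{0,\dots,2^m-1\}$, with $P(0^n)=0^n\ne S(0^n)$ and $V(0^n)=0$. An answer is any of the following:
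\begin{itemize}
\item a string $z$ with $P(S(z))\ne z$, or with $S(P(z))\ne z\ne0^n$;
\item a string $z\ne S(z)$ with $P(S(z))=z$ and $V(S(z))\le V(z)$;
\item distinct strings $z\ne S(z)$ and $z'\ne S(z')$ with $V(z)=V(z')$ or $V(z)<V(z')<V(S(z))$.
\end{itemize}

Call $z$ \emph{regular} if $P(S(z))=z$ and $V(S(z))>V(z)$ and, unless $z=0^n$, also $S(P(z))=z$ and $V(P(z))<V(z)$. If $0^n$ is not regular, it is an answer, so assume that it is. If $z$ is regular and $S(z)$ is not, then $S(z)$ is an answer. If $z\ne0^n$ is regular and $P(z)$ is not, then $P(z)$ or $P(P(z))$ is an answer.

Give $z$ the index $2^nV(z)+z$, which is less than $N=2^{m+n}$. An integer $i$ is \emph{active} if it is the index of a regular string $z$. In that case let $\su(i)>i$ be the index of $S(z)$ and, for $i\ne0$, let $\pr(i)<i$ be the index of $P(z)$. Any three active integers $a<c<\su(a)$ give an answer of the third kind.

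Each curve has pieces $0,\dots,N$. We pad each piece to five segments by repeating a point, so $M=5(N+1)$.

Piece $i$ of $\gamma$ runs from $(4i,-1)$ to $(4i+4,-1)$. It is straight if $i$ is not active. Otherwise it passes through
\[
(4i+1,-1),\quad(4i+1,2),\quad(4\su(i)+1,2),\quad(4\su(i)+1,-1).
\]
For $0<j<N$, piece $j$ of $\delta$ runs from $(4j,1)$ to $(4j+4,1)$. It is straight if $j$ is not active. Otherwise it passes through
\[
(4\pr(j)+2,1),\quad(4\pr(j)+2,-2),\quad(4j+2,-2),\quad(4j+2,1).
\]
Piece $0$ of $\delta$ is $(2,-2),(2,1),(4,1)$, and piece $N$ is $(4N,1),(4N,3)$. Conditions (1) and (2) of the lemma are immediate.

Suppose that piece $i$ of $\gamma$ meets piece $j$ of $\delta$. We may assume that $\su(i)$ and $\pr(j)$ are active where they are defined, since otherwise we have an answer. Piece $N$ of $\delta$ does not meet $\gamma$. The two curves use different heights for their horizontal segments and different abscissas for their vertical ones. This leaves two cases.

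In the first, a vertical segment of $\gamma$ at abscissa $4c+1$, with $c$ active, meets piece $j$ of $\delta$ at height $1$. If $j$ were not active we would get $c=j$, which is impossible. So $j$ is active and $\pr(j)<c<j$.

In the second, a vertical segment of $\delta$ at abscissa $4c+2$, with $c$ active, meets piece $i$ of $\gamma$ at height $-1$. In the same way, $i$ is active and $i<c<\su(i)$.

Both cases give three active integers $a<c<\su(a)$, and hence an answer. \qed

\end{document}
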